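# Replica-Number Singularity and Free Energy Fluctuations of Gaussian Directed Polymers in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest-neighbour directed polymer in an i.i.d. Gaussian potential on $\mathbb Z^{1+d}$, for every $d\ge1$ and every temperature, including zero. Let $\psi(n)$ be the nonlinear part of $\lim N^{-1}\log\langle Z_N^n\rangle$ at real replica number $n$, and let $n_N$ be the largest $n\le1$ with $\psi(n)\le1/N$. We prove that three quantities equal $1/n_N$ up to factors $N^{o(1)}$: the standard deviation of $\log Z_N$, the finite-size correction to the mean point-to-point free energy, and the inverse modulus of the smallest complex zero of $\langle Z_N^n\rangle$. This establishes the replica scaling relation of Kardar and Zhang without assuming that exponents exist or that the limit shape is curved. If a fluctuation exponent $\chi>0$ exists, we also obtain the tail exponents $1/(1-\chi)$ and $(d+1)/(1-\chi)$ in explicit ranges of moderate deviations.

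## §1. Introduction

In the replica method (RM) one evaluates $\phi(n)=\lim_{N\to\infty}N^{-1}\log\langle Z_N^n\rangle$ and only afterwards lets the replica number $n$ tend to zero. Two questions arise. Where is $\phi$ singular, and what do its singularities say about a typical finite sample? Ogure and Kabashima [1, 2] answered both for the discrete random energy model (DREM). At low temperatures $\phi$ is linear below a critical number $n_c>0$, complex zeros of the moment approach $n_c$, and the singularity reflects the very unequal tails of the free energy distribution.

Much more is claimed for directed polymers in finite dimensions. Kardar [3] found that the first nonlinear term of $\phi$ in $1+1$ dimensions is cubic, and inferred fluctuations of order $N^{1/3}$. Zhang [4] extended the argument: a term $n^{1/\chi}$ should mean fluctuations of order $N^\chi$, with upper tail exponent $1/(1-\chi)$. Monthus and Garel [5] predicted the exponent $(d+1)/(1-\chi)$ for the other tail. The argument exchanges the limits $N\to\infty$ and $n\to0$. For fixed $n$, the nonlinear part of $\phi$ comes from exponentially rare samples, whereas the conclusion concerns typical ones.

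Our aim is to prove this replica scaling relation for the Gaussian lattice polymer in every dimension, up to factors $N^{o(1)}$. The model is a natural one for two reasons. First, on a tree it has the thermodynamics of a random energy model [6], so it is the finite-dimensional counterpart of the system in [1]. Second, it has neither a known exact solution nor a continuous spatial symmetry, and the known results of this kind need one of these or an unproved hypothesis.

We briefly describe those results. The real moments of the solvable continuum model were computed by Das and Tsai [7]. For general lattice polymers, Alexander and Zygouras [8] proved concentration on the scale $(N/\log N)^{1/2}$, which is expected to be far larger than the standard deviation. Auffinger, Damron and Hanson [9] bounded the finite-size correction from below, assuming that $\chi$ exists and mainly for $\chi\ne1/2$. Ganguly and Hegde [10] derived both tail exponents in planar last passage percolation from assumed curvature and tail estimates. The closest work is that of Basu, Sidoravicius and Sly [11], who proved concentration on the scale of the standard deviation for rotationally invariant first passage percolation; see also Armstrong and Bou-Rabee [12]. We take from [11] the idea of working at lengths where the tail scale grows. Rotational invariance is replaced here by lattice reflections and by a convexity in $n$ due to Chen [13].

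Section 2 defines the model, reviews the conventional argument and states the results. Section 3 estimates the moments at finite $N$ for positive, negative and complex $n$. Section 4 passes from moments to typical samples and completes the proofs. We summarize in §5. Two geometric lemmas are proved in the appendices.

## §2. Replica scaling in the directed polymer

Let $\omega(t,x)$, $(t,x)\in\mathbb Z\times\mathbb Z^d$, be independent standard Gaussian variables. We write $\langle\cdots\rangle$ for the average over them and $\mathbf P$ for their law. For $\beta>0$ put

$$Z(s,x;t,y)=(2d)^{-(t-s)}\sum_{\gamma}\exp\Big(\beta\sum_{r=s+1}^{t}\omega(r,\gamma_r)\Big),\tag{2.1}$$

where $\gamma$ runs over nearest-neighbour paths with $\gamma_s=x$ and $\gamma_t=y$. Let $Z_N(y)=Z(0,0;N,y)$ and $Z_N=\sum_yZ_N(y)$.

The *zero-temperature model* is obtained by replacing sums over paths and endpoints by maxima. All statements and proofs below cover both models. In each, the weight of a union of path families lies between the largest weight and the sum of the weights.

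The sequence $\langle\log Z_N\rangle$ is superadditive and $O(N)$. Hence $f=\lim N^{-1}\langle\log Z_N\rangle$ exists and $\langle\log Z_N\rangle\le Nf$. Set

$$X_N=\log Z_N-Nf,\qquad X_N(y)=\log Z_N(y)-Nf,\qquad L_N(n)=\log\langle e^{nX_N}\rangle .$$

We show in §3.1 that

$$\psi(n)=\phi(n)-nf=\lim_{N\to\infty}N^{-1}L_N(n)$$

exists for $0<n\le1$. For real $t>0$ define

$$n_t=\max\{n\in(0,1]:\psi(n)\le1/t\},\qquad \Delta_t=1/n_t.\tag{2.2}$$

The scale $\Delta_t$ depends only on the thermodynamic limit.

The conventional argument writes $L_N(n)\approx N\psi(n)$. This becomes of order one at $n=n_N$, so $X_N$ is declared to be of order $\Delta_N$. There are two gaps. The approximation can hide a power of $N$ in the moment, which matters precisely at $n=n_N$. Moreover, the moment could be carried by samples of polynomially small probability while the bulk of the distribution is much narrower. Our main theorem shows that the conclusion is nevertheless correct.

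Let $\sigma_N$ and $\sigma_N^0$ be the standard deviations of $\log Z_N$ and $\log Z_N(0)$. Let $r_N$ be the smallest modulus of a zero of the entire function $n\mapsto\langle Z_N^n\rangle$.

**Theorem 1.** *Let $d\ge1$ and $\beta>0$. As $N\to\infty$,*

$$\sigma_N=\Delta_NN^{o(1)},\qquad r_N^{-1}=\Delta_NN^{o(1)},\tag{2.3}$$

*and, along even $N$,*

$$\sigma^0_N=\Delta_NN^{o(1)},\qquad Nf-\langle\log Z_N(0)\rangle=\Delta_NN^{o(1)}.\tag{2.4}$$

*Moreover, $\big\langle\exp\big(|X_N|/(\sigma_NN^{\varepsilon})\big)\big\rangle\to1$ for every $\varepsilon>0$.*

In particular,

$$\limsup_{N\to\infty}\frac{\log\sigma_N}{\log N}=\limsup_{n\downarrow0}\frac{\log n}{\log\psi(n)},\tag{2.5}$$

and likewise for the lower limits. The ratio on the right is read as $0$ when $\psi(n)=0$. For $\chi>0$, therefore, $\sigma_N=N^{\chi+o(1)}$ holds if and only if $\psi(n)=n^{1/\chi+o(1)}$.

**Theorem 2.** *Suppose in addition that $\sigma_N=N^{\chi+o(1)}$ for some $\chi>0$. Then $\chi\le1/2$, and for $0\le s<\chi$,*

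$$L_N(N^{-s})=N^{\frac{\chi-s}{\chi}+o(1)},\qquad L_N(-N^{-s})=N^{(\chi-s)\frac{d+1}{d+\chi}+o(1)}.\tag{2.6}$$

*Furthermore,*

$$-\log\mathbf P(X_N\ge N^b)=N^{\frac{b-\chi}{1-\chi}+o(1)}\qquad(\chi<b<1),\tag{2.7}$$

$$-\log\mathbf P(X_N\le-N^b)=N^{(d+1)\frac{b-\chi}{1-\chi}+o(1)}\qquad\Big(\chi<b<\chi\tfrac{d+1}{d+\chi}\Big).\tag{2.8}$$

## §3. Direct estimates of the moments at finite size

From now on $N$ is large and $\lambda=\log N$. The constants $C,c>0$ depend only on $d$ and $\beta$. We write $|y|$ for the maximum norm and $V_t=(2t+1)^d$.

We also write $X(s,x;t,y)=\log Z(s,x;t,y)-(t-s)f$, and $X(s,x;t)$ when the endpoint is free. Such variables are independent when their time intervals are disjoint. They are nondecreasing, convex and Lipschitz functions of finitely many $\omega$'s, and remain so when the paths are restricted to a nonempty family.

### 3.1. General formulas

Let $D_t(y)=-\langle X_t(y)\rangle$, with value $+\infty$ if $y$ cannot be reached in $t$ steps. This function is nonnegative and invariant under the lattice symmetries. Concatenation of paths gives

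$$D_{s+t}(x+y)\le D_s(x)+D_t(y).\tag{3.1}$$

For $0<n\le1$ we repeatedly use $(\sum a_i)^n\le\sum a_i^n$. As in [14], it shows that $\sum_y\langle e^{nX_t(y)}\rangle$ is submultiplicative in $t$. The largest term of this sum is supermultiplicative, and $\langle e^{nX_t}\rangle$ lies between that term and the sum. Thus $\psi(n)$ exists and

$$\max_y\langle e^{nX_t(y)}\rangle\le e^{t\psi(n)}\le\sum_y\langle e^{nX_t(y)}\rangle,\qquad |L_t(n)-t\psi(n)|\le\log V_t.\tag{3.2}$$

In particular $\psi$ is continuous. Jensen's inequality gives $\psi\ge0$. Gaussian concentration gives $L_t(n)\le t\beta^2n^2/2$ for all $n>0$.

We use the following result.

**Gaussian convexity** (Chen [13], Theorem 1). *If $F$ is a convex Lipschitz function of a standard Gaussian vector, then $p(n)=n^{-1}\log\langle e^{nF}\rangle$, with $p(0)=\langle F\rangle$, is convex on $\mathbb R$.*

Since $p'(0)=\frac12\operatorname{Var}F$, it follows for $n,a>0$ that

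$$\operatorname{Var}F\le\frac{2\,(p(n)-p(0))}{n},\qquad \log\langle e^{-nF}\rangle\le-n\langle F\rangle+\frac{n^2}{2}\operatorname{Var}F,\tag{3.3}$$

$$\mathbf P(F\le\langle F\rangle-a)\le\exp\big(-a^2/(2\operatorname{Var}F)\big).\tag{3.4}$$

The last bound is Chen's form of the inequality of Paouris and Valettas [15].

Taking $F=X_t$ and $t\to\infty$, we see that $\psi(n)/n$ is convex. It vanishes as $n\downarrow0$, so $\psi(n)/n^2$ is nondecreasing. Consequently

$$1\le\Delta_t\le\Delta_{Kt}\le\sqrt K\,\Delta_t\qquad(K\ge1),\tag{3.5}$$

$$t\psi(n)\ge(n\Delta_t)^2\qquad\text{if }\Delta_t>1\text{ and }n_t\le n\le1.\tag{3.6}$$

**Lemma 1.** (a) *For $0<n\le n_t/2$ we have $\langle e^{nX_t(y)}\rangle\le\exp(1-nD_t(y)/2)$.*

(b) *$\min_yD_t(y)\le4\Delta_t(1+\log V_t)$, and $D_{2t}(0)$ is at most twice this bound.*

(c) *Let $t\le N$. Let $F$ be either $X_t$, or $X_t(y)$ with $D_t(y)\le C\lambda\Delta_t$. Then, with a larger $C$,*

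$$\langle F\rangle\ge-C\lambda\Delta_t,\qquad\operatorname{Var}F\le C\lambda\Delta_t^2,\qquad\langle e^{|F|/\Delta_t}\rangle\le N^C.$$

*In particular, $\|F\|_4\le C\lambda\Delta_t$ and $\mathbf P(|F|>\lambda^2\Delta_t)\le e^{-\lambda^2/2}$.*

*Proof.* (a) For $F=X_t(y)$ we have $p(0)=-D_t(y)$, and $p(n_t)\le\Delta_t$ by (3.2). Convexity gives $p(n)\le-D_t(y)/2+\Delta_t$. Multiply by $n$.

(b) Insert (a) with $n=n_t/2$ into $1\le\sum_y\langle e^{nX_t(y)}\rangle$. For the second claim, apply (3.1) to $y$ and $-y$.

(c) The bound on the mean is the hypothesis, or follows from (b). By (3.2), $p(n_t)\le\Delta_t(1+\log V_t)$. This bounds $\langle e^{F/\Delta_t}\rangle$. Then (3.3) at $n=n_t$ bounds the variance and $\langle e^{-F/\Delta_t}\rangle$. ∎

### 3.2. Transverse scale

We need a distance that the polymer can cover cheaply, and beyond which the cost grows at least linearly. Its size is never needed, which is why curvature plays no role.

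**Lemma 2.** *There are numbers $w_t\ge4$, with $w_t/t$ nonincreasing, having the following properties.*

(a) *If $8d\le t\le N$, $|y|\le w_t$ and $\sum_iy_i\equiv t\pmod2$, then $D_t(y)\le C\lambda\Delta_t$.*

(b) *If $s,t\ge1$ and $|y|\ge64d\,w_ts/t$, then $D_s(y)\ge\Delta_t|y|/(64d\,w_t)$.*

The proof is in Appendix A. We record three consequences.

First, let $T\le N$ and $R\ge64d\,w_tT/t$. Let $X^{\rm out}$ be $X_T$ restricted to paths that leave $\{|x|\le R\}$. Summing over the first exit point, and using Lemmas 1(a) and 2(b) together with (3.2), we get

$$\langle e^{nX^{\rm out}}\rangle\le N^C\exp\Big(-\frac{n\Delta_tR}{128d\,w_t}\Big),\qquad n=n_T/2.\tag{3.7}$$

Second, for $8d\le m\le N$, define the *$m$-cell* with centre $z$ as the set of $x$ with $|x-z|\le w_m$ and $\sum_i(x_i-z_i)\equiv m\pmod 2$. The box $\{|x|\le R\}$ can be covered by $C(1+R/w_m)^d$ such cells. Fix $t$ and $z$. By Lemmas 1(c) and 2(a), with probability at least $1-e^{-\lambda^2/3}$,

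$$X(t-m,z;t,x)\ge-\lambda^2\Delta_m\quad\text{and}\quad X(t,x;t+m,z)\ge-\lambda^2\Delta_m\tag{3.8}$$

for every $x$ in the cell.

Third, paths may be confined to a tube.

**Lemma 3.** *Let $t,y$ be as in Lemma 2(a), and let $\tilde X_t(y)$ be $X_t(y)$ restricted to paths that stay within distance $\lambda^3w_t$ of their starting point. Then $\|X_t(y)-\tilde X_t(y)\|_4\le e^{-c\lambda^2}$.*

This is proved in Appendix B.

### 3.3. Negative replica numbers

To lower the free energy, the disorder must spoil many separate routes at once. This mechanism goes back to Kesten [16]. We apply it on the scale $w_t$.

**Lemma 4.** *Let $8d\le\ell_1\le\dots\le\ell_k$ be integers with partial sums $t_j$ and $t_k=N$. For all $n>0$,*

$$L_N(-n)\le\lambda^C\sum_{j=1}^k\Big[n\Delta_{\ell_j}+n^2\Delta_{\ell_j}^2\,(\ell_j/t_j)^d\Big].\tag{3.9}$$

*Proof.* Put $R_j=\frac12\sum_{i\le j}w_{\ell_i}$. For $U\in[-1,1]^d$, choose a lattice point $x_j(U)$ within distance $1$ of $R_jU$ whose coordinate sum has the parity of $t_j$, with $x_0=0$. Then $|x_j-x_{j-1}|\le w_{\ell_j}$.

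Let $Y_j(U)$ be $X(t_{j-1},x_{j-1};t_j,x_j)$ confined to the tube of Lemma 3. Let $F$ be the average of $\sum_jY_j(U)$ over uniform $U$. Then $F\le X_N$, and $F$ is convex and Lipschitz. By Lemmas 1–3,

$$\langle Y_j(U)\rangle\ge-C\lambda\Delta_{\ell_j},\qquad \operatorname{Var}Y_j(U)\le C\lambda\Delta_{\ell_j}^2 .$$

Terms with different $j$ are independent. So are $Y_j(U)$ and $Y_j(U')$, unless $R_{j-1}|U-U'|\le3\lambda^3w_{\ell_j}$. Since $w_t/t$ is nonincreasing, $R_{j-1}\ge t_{j-1}w_{\ell_j}/(2\ell_j)$. The exceptional pairs $(U,U')$ therefore form a fraction at most $(C\lambda^3\ell_j/t_j)^d$ of all pairs; this is trivial when $t_{j-1}\le\ell_j$. Hence

$$\operatorname{Var}F\le\lambda^C\sum_j\Delta_{\ell_j}^2(\ell_j/t_j)^d,$$

and (3.3) gives the claim. ∎

### 3.4. Zeros in the complex plane

We can now prove $r_N^{-1}=\Delta_NN^{o(1)}$. Fix $0<\varepsilon<1/4$. By Lemma 1(c) and Jensen's inequality,

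$$\big\langle\exp\big(N^{-\varepsilon}|X_N|/\Delta_N\big)\big\rangle\le N^{CN^{-\varepsilon}}\to1.\tag{3.10}$$

Thus $\langle e^{nX_N}\rangle\to1$ uniformly in $|n|\le N^{-\varepsilon}/\Delta_N$, and this disc contains no zero.

The existence of a zero follows from the asymmetry between $n>0$ and $n<0$. This is an instance of the principle that large zero-free discs force Gaussian behaviour [17].

Suppose that $|n|\le r$ is free of zeros. Then $L=L_N$ is analytic there, with $L(0)=0$ and $\operatorname{Re}L\le B:=\max\{L(r),L(-r)\}$. The Borel–Carathéodory inequality gives $|L|\le2B$ on $|n|\le r/2$. On the segment $[-r/2,0]$ we have $0\le L\le L(-r)$, by convexity and $\langle X_N\rangle\le0$. Apply the two-constants theorem to the disc of radius $r/2$ slit along this segment. It gives

$$L(r/4)\le(2B)^{1-\vartheta}L(-r)^{\vartheta}\tag{3.11}$$

with an absolute constant $\vartheta\in(0,1)$. We exhibit an $r$ that violates (3.11).

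*Case $\Delta_N<N^\varepsilon$.* Take $r$ to be a large constant. The contribution of a single path gives $L(r/4)\ge cN$. Also $L(r)\le CN$, while $L(-r)\le N^{3\varepsilon}$ by (3.3) and Lemma 1(c). So (3.11) fails.

*Case $\Delta_N\ge N^\varepsilon$.* Consider the radii $4^iN^{\varepsilon/2}/\Delta_N$, $i\ge0$, not exceeding $N^\varepsilon/\Delta_N$. Their number is of order $\varepsilon\lambda$. At each of them, $N\psi$ lies between $N^\varepsilon$ and $CN$ by (3.6). Hence two consecutive radii $r/4$ and $r$ satisfy $\psi(r)\le A\psi(r/4)$, with $A$ independent of $N$.

Put $q=N\psi(r)\ge N^\varepsilon$. By (3.2), $L(r)\le2q$ and $L(r/4)\ge q/(2A)$. We have $r\le n_{N/q}$, so $r\Delta_m\le\sqrt{mq/N}$ for $m\ge N/q$. Lemma 4 with $k=\lceil q^{1/3}\rceil$ nearly equal blocks yields

$$L(-r)\le\lambda^C\big(\sqrt{kq}+q/k\big)\le\lambda^Cq^{2/3}.$$

Again (3.11) fails.

In both cases $r_N\le N^{2\varepsilon}/\Delta_N$, as required.

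## §4. Origin of the singularity: the free energy distribution

Lemma 1 gives all the remaining upper bounds in Theorem 1. We must show that the scale $\Delta_N$ is also felt by typical samples.

By (3.5), the functions $h_N(u)=\lambda^{-1}\log\Delta_{N^u}$ on $[0,1]$ are nondecreasing and $\frac12$-Lipschitz, and $h_N(0)\to0$. Every sequence of sizes therefore has a subsequence along which $h_N\to h$ uniformly. It suffices to work along such a subsequence. Then $\Delta_t=N^{h(u)+o(1)}$ whenever $t=N^{u+o(1)}$.

Call $u\in(0,1)$ *regular* if $h$ takes the value $h(u)$ only at $u$. All but countably many values in $(0,h(1))$ are taken at regular points.

### 4.1. Upward deviations

**Proposition 5.** *Let $u$ be regular and $\delta>0$. For large $N$ there is an even $M\in[N^u,3N^u]$ such that*

$$\mathbf P\big(X_M(0)\ge N^{h(u)-\delta}\big)\ge N^{-\delta}.$$

*Proof.* Fix $0<\eta<\min\{u,\delta/(10d)\}$ and put

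$$\kappa=\tfrac12\min\{h(u)-h(u-\eta),\,1-u\}\in(0,\eta/4].$$

Let

$$\ell=\lfloor N^u\rfloor,\quad m=\lfloor N^{u-\eta}\rfloor,\quad K=\lfloor N^\kappa\rfloor,\quad \Delta=\Delta_\ell,\quad a=\Delta/K,\quad R=K^2\lambda^3w_\ell .$$

For large $N$, the regularity of $u$ gives

$$a\ge4\lambda^2\Delta_m,\qquad\Delta_{K\ell}\ge\lambda^2\Delta.\tag{4.1}$$

*Step 1.* Let $Y=\max_{|x|,|y|\le R}X(0,x;\ell,y)$. We claim that

$$\mathbf P(Y\ge a)\ge K^{-2}.\tag{4.2}$$

Suppose not, and put $n=1/(\lambda\Delta)$. By (3.2), $\langle e^{Y/\Delta}\rangle\le N^C$, so $\langle e^{2nY}\rangle\le C$ by Jensen's inequality. The Cauchy–Schwarz inequality then gives

$$\langle e^{nY}\rangle\le e^{na}+C/K\le1+C/K.\tag{4.3}$$

Split $Z_{K\ell}$ according to the skeleton $(\gamma_\ell,\gamma_{2\ell},\dots,\gamma_{K\ell})$. There are at most $V_\ell^K$ skeletons, and we sort them into two groups.

A skeleton whose increments are all at most $R/K$ stays in $\{|x|\le R\}$. Its value of $X$ is at most $Y_1+\dots+Y_K$, where the $Y_i$ are the independent copies of $Y$ in the successive slabs. By (4.3), the contribution of this group to $\langle e^{nX_{K\ell}}\rangle$ is at most

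$$V_\ell^{nK}(1+C/K)^K\le C,$$

where we used $K\le\Delta$.

Every other skeleton has an increment $y$ with $|y|>K\lambda^3w_\ell$. Lemma 2(b) gives $nD_\ell(y)\ge cK\lambda^2$. By Lemma 1(a), this group contributes at most $(eV_\ell)^Ke^{-cK\lambda^2}\le1$.

Thus $L_{K\ell}(n)\le C$, and (3.2) gives $K\ell\,\psi(n)\le C\lambda$. On the other hand, (3.6) and (4.1) give $K\ell\,\psi(n)\ge(n\Delta_{K\ell})^2\ge\lambda^2$. This contradiction proves (4.2).

*Step 2.* Since $w_\ell/w_m\le\ell/m$, at most $N^{2d\eta}$ $m$-cells cover $\{|x|\le R\}$. By (4.2), there are two fixed cells, with centres $z$ and $z'$, such that with probability at least $K^{-2}N^{-4d\eta}$ some $x$ in the first and $y$ in the second satisfy $X(0,x;\ell,y)\ge a$.

Join $z$ to $x$ and $y$ to $z'$ by (3.8). By (4.1) each junction costs at most $a/4$. Hence

$$\mathbf P\big(X_{\ell+2m}(z'-z)\ge a/2\big)\ge\tfrac12K^{-2}N^{-4d\eta}.$$

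Follow this segment by an independent one with displacement $z-z'$. With $M=2(\ell+2m)$ we obtain

$$\mathbf P(X_M(0)\ge a)\ge\tfrac14N^{-(8d+1)\eta}\ge N^{-\delta}.$$

Finally, $a\ge N^{h(u)-\delta}$ for large $N$. ∎

### 4.2. Downward deviations

Because $\langle X_M\rangle\le0$, upward deviations force downward ones. We impose these throughout a large region by the Harris inequality, as in [10]. That inequality states that decreasing events in independent variables are positively correlated.

**Proposition 6.** *Let $u$ be regular and $0<\delta<h(u)$. For large $N$ and all integers $1\le k\le N^{1-u}/3$,*

$$\mathbf P\big(X_N\le\lambda^2\Delta_N-kN^{h(u)-\delta}\big)\ge\exp\big(-k^{d+1}N^{\delta}\big).$$

*Proof.* Fix $0<\eta<\min\{u,\delta/(2d)\}$, and then $0<\delta_1<\frac13\min\{\delta,\,h(u)-h(u-\eta)\}$. Take $M$ from Proposition 5 with $\delta_1$ in place of $\delta$, and put

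$$a=\tfrac14N^{h(u)-2\delta_1},\qquad m=\lfloor N^{u-\eta}\rfloor,\qquad\ell=M-m.$$

For large $N$ we have $\lambda^2\Delta_m\le a\le\Delta_\ell$.

The positive and negative parts of $X_M$ satisfy $\langle X_M^-\rangle\ge\langle X_M^+\rangle\ge4a$. Also $\langle X_M^2\rangle\le C\lambda^2\Delta_M^2$. The Paley–Zygmund inequality gives

$$\mathbf P(X_M\le-2a)\ge N^{-4\delta_1-o(1)}\ge2/N.$$

For $x$ in the $m$-cell with centre $z$,

$$X(t,x;t+\ell)\le X(t-m,z;t+\ell)-X(t-m,z;t,x).$$

Together with (3.8), this shows that the decreasing event

$$E(t,z)=\{X(t,x;t+\ell)\le-a\text{ for all }x\text{ in the cell}\}$$

has probability at least $1/N$.

Let $T=k\ell\le N$ and $R=\lambda^2kw_\ell$. Cover $\{|x|\le R\}$ by at most $(C\lambda^2kN^\eta)^d$ cells. We impose three conditions.

1. $E(t,z)$ holds for all these cells and for $t=0,\ell,\dots,(k-1)\ell$.
2. The variable $X^{\rm out}$ of (3.7) is at most $-ka$.
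3. $X(T,x;N)\le\lambda^2\Delta_N$ for all $|x|\le T$.

Condition 3 has probability tending to one, by Lemma 1(c). So does condition 2. Indeed, $n=n_T/2$ satisfies $nk\Delta_\ell\ge1/2$ by (3.5), and (3.7) with $t=\ell$ bounds the probability of failure by $N^C\exp\big(nk\Delta_\ell(1-c\lambda^2)\big)$.

All these events are decreasing, so they occur together with probability at least

$$\tfrac14\exp\big(-\lambda k(C\lambda^2kN^\eta)^d\big)\ge\exp(-k^{d+1}N^\delta).$$

Under condition 1, the restriction of $X_T$ to paths staying in the box is at most $-ka$. Under all three conditions, therefore, $X_N\le\log2-ka+\lambda^2\Delta_N$. This implies the claim. ∎

### 4.3. Proof of Theorem 1

*Standard deviations.* Let $F$ be $X_N$, or $X_N(0)$ with $N$ even. Gaussian integration by parts shows that the covariance of $F$ with the sum of the $2d$ weights available at time $1$ equals $\beta$. Hence $\operatorname{Var}F\ge\beta^2/(2d)$, which settles the case $h(1)=0$.

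Suppose $h(1)>0$. Choose a regular $u$ for which $\theta=h(1)-h(u)>0$ is as small as we please. The Lipschitz bound gives $\theta\le(1-u)/2$. Thus for small $\delta$ we may take $k=\lceil N^{\theta+2\delta}\rceil$ in Proposition 6. Since $kN^{h(u)-\delta}\ge2\lambda^2\Delta_N$ and $F\le X_N$,

$$\mathbf P(F\le-\lambda^2\Delta_N)\ge\exp(-k^{d+1}N^\delta).$$

But $\langle F\rangle\ge-C\lambda\Delta_N$, so (3.4) bounds the left side by $\exp(-\Delta_N^2/(2\operatorname{Var}F))$. It follows that

$$\operatorname{Var}F\ge\frac{\Delta_N^2}{2k^{d+1}N^\delta}.$$

As $\theta$ and $\delta$ are arbitrarily small, this proves the statements on $\sigma_N$ and $\sigma_N^0$. The final assertion of the theorem now follows from (3.10).

*Finite-size correction.* Let $N$ be even and $\Delta=\Delta_N$. We compare two parallel routes. Put $j=\lceil5\lambda^3\rceil$, $y=2\lfloor w_N/2\rfloor e_1$ and $m=\lceil N^{8\varepsilon}\rceil$.

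Each route consists of $j+m$ point-to-point blocks of length $N$. On the first route every block has displacement $0$. On the second, the first $j$ blocks have displacement $y$ and the rest have displacement $0$. Let $A,A'$ be the sums of $X$ over the first $j$ blocks of the two routes. Let $S,S'$ be the sums of the confined variables $\tilde X$ over the last $m$ blocks.

The tubes are disjoint, so $S$ and $S'$ are independent sums of $m$ independent copies of $\tilde X_N(0)$. Moreover $\langle|A|+|A'|\rangle\le C\lambda^4\Delta$. Therefore

$$0\ge\langle X_{(j+m)N}\rangle\ge\langle\max(A+S,A'+S')\rangle\ge-mD_N(0)+\tfrac12\langle|S-S'|\rangle-C\lambda^4\Delta.\tag{4.4}$$

We have just shown that $\tilde X_N(0)$ has standard deviation at least $\Delta N^{-\varepsilon}$, and its $L^4$ norm is at most $C\lambda\Delta$. Hölder's inequality gives

$$\langle|S-S'|\rangle\ge\frac{\langle(S-S')^2\rangle^{3/2}}{\langle(S-S')^4\rangle^{1/2}}\ge c\sqrt m\,\Delta N^{-3\varepsilon}\lambda^{-2}.$$

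Inserting this into (4.4) yields $D_N(0)\ge\Delta/m$. Since $\varepsilon>0$ is arbitrary, (2.4) follows. Together with §3.4, this proves Theorem 1. ∎

### 4.4. Proof of Theorem 2

By Theorem 1, $\Delta_t=t^{\chi+o(1)}$, and (3.5) gives $\chi\le1/2$. Now $h(u)=\chi u$, so every $u\in(0,1)$ is regular. The first formula in (2.6) follows from (3.2) and $\psi(n)=n^{1/\chi+o(1)}$.

*Upper bound on the negative moments.* For $n=N^{-s}$, apply Lemma 4 with $\ell_j=8d\lceil(j^d/n)^{1/\chi}\rceil$. Use as many blocks as fit, and add the remainder to the last one. Then

$$k=O\big((nN^\chi)^{1/(d+\chi)}\big),\qquad \ell_j/t_j=O(1/j),\qquad n\Delta_{\ell_j}\le j^dN^{o(1)}.$$

Hence $L_N(-n)\le k^{d+1}N^{o(1)}$, which is the upper bound in the second formula of (2.6).

*Lower bounds on the tails.* Let $\chi<b<1$ and $u_b=(1-b)/(1-\chi)$. Take $u$ slightly below $u_b$, and $\delta$ so small that $1-u+\chi u-\delta>b$. Put $k=\lfloor N^{1-u}/3\rfloor$. Proposition 6 gives

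$$\mathbf P(X_N\le-N^b)\ge\exp(-k^{d+1}N^\delta).\tag{4.5}$$

Next, concatenate $k$ copies of the event in Proposition 5 and bound the remaining segment by Lemma 1(c). This gives $\mathbf P(X_N\ge N^b)\ge\frac12N^{-\delta k}$.

Let $u\uparrow u_b$ and $\delta\downarrow0$. Since $1-u_b=(b-\chi)/(1-\chi)$, both probabilities are at least as large as (2.7) and (2.8) assert, for every $b\in(\chi,1)$.

*The remaining bounds.* We use

$$L_N(\pm N^{-s})\ge N^{b-s}+\log\mathbf P(\pm X_N\ge N^b).\tag{4.6}$$

With the upper sign and $s$ slightly above $\chi u_b$, the term $N^{b-s}$ dominates the left side. Letting $s\downarrow\chi u_b$ completes (2.7).

For the lower sign put $s_b=\chi-(b-\chi)(d+\chi)/(1-\chi)$. It runs through $(0,\chi)$ as $b$ runs through the range in (2.8), and

$$b-s_b=(\chi-s_b)\frac{d+1}{d+\chi}=(d+1)\frac{b-\chi}{1-\chi}.$$

For $s$ slightly above $s_b$, the term $N^{b-s}$ again dominates the left side of (4.6). This completes (2.8).

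Finally, fix $s\in[0,\chi)$ and choose $b$ with $s_b$ slightly above $s$. By (4.5), $N^{b-s}$ dominates the last term of (4.6). Letting $s_b\downarrow s$ gives the lower bound on $L_N(-N^{-s})$ in (2.6). ∎

## §5. Summary

For the Gaussian lattice polymer in any dimension, taking $N\to\infty$ before $n\to0$ does not lose the size of the fluctuations. Up to factors $N^{o(1)}$, the limiting function $\phi$ near $n=0$ determines the standard deviation, the finite-size correction and the distance to the nearest replica zero. A linear branch of $\phi$, as in DREM, would force all three to be $N^{o(1)}$. A term $n^{1/\chi}$ gives fluctuations $N^\chi$ and zeros at distance $N^{-\chi}$. In that case the unequal tails found in [1] are replaced by the exponents $1/(1-\chi)$ and $(d+1)/(1-\chi)$. For $d=1$ and $\chi=1/3$, these are the Tracy–Widom values $3/2$ and $3$.

We have not shown that $\chi$ exists or is positive, nor computed it. The results concern $\phi$ at real $n$ and do not justify its continuation from the integers. Gaussian disorder is used in an essential way, through the convexity in §3.1.

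## Appendix A. Proof of Lemma 2

The argument adapts Alexander's method of cutting a long path into good increments [18], simplified here by reflections.

For $v\ge0$ let

$$g(v)=\inf\{D_s(y)/s:\ s\ge1,\ |y|\ge vs\},$$

which is infinite for $v>1$. Lemma 1(b) and (3.5) give $D_{2t}(0)=o(t)$, so $g(0)=0$.

The ratio $g(v)/v$ is nondecreasing. To see this, take $(s,y)$ with $|y|\ge vs$, and let $0<v'<v$. Repeat the increment $k$ times, and append an increment with displacement $0$ and duration $2\lfloor ks(v/v'-1)/2\rfloor$. The resulting speed is at least $v'$. Letting $k\to\infty$ in (3.1) gives $g(v')\le(v'/v)D_s(y)/s$.

Define

$$v_t=\sup\{v:g(v)\le\Delta_t/t\},\qquad w_t=4+\frac{t\,v_t}{64d}.$$

By (3.5), $\Delta_t/t$ is decreasing, so $w_t/t$ is nonincreasing.

*Proof of (b).* The speed $v=64d\,w_t/t$ exceeds $v_t$, so $g(v)>\Delta_t/t$. If $|y|\ge vs$, then

$$D_s(y)\ge s\,g(|y|/s)\ge|y|\,g(v)/v\ge\frac{\Delta_t|y|}{64d\,w_t}.$$

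*Proof of (a).* Put $\tau=\lfloor t/(8d)\rfloor\ge t/(16d)$, and let $r$ be an integer with $1\le r\le tv_t/(128d)$. We first show that

$$D^*:=\min\{D_s(z):s\le\tau,\ |z|=r\}\le C\lambda\Delta_t.\tag{A.1}$$

Let $v=v_t/2$. Then $g(v)\le\Delta_t/t$ and $r\le v\tau/4$. By (3.1), there are arbitrarily large $T$ and points $Y$ with $|Y|\ge vT$ and $D_T(Y)\le2T\Delta_t/t$.

Cut each path from $(0,0)$ to $(T,Y)$ into pieces, ending a piece as soon as its displacement reaches $r$ or its duration reaches $\tau$. The number $m$ of pieces is at least $|Y|/r\ge4T/\tau$. At most $T/\tau+1\le m/2$ of them have displacement less than $r$. There are at most $(\tau V_\tau)^m$ choices for their endpoints.

With $n=n_t/2$, Jensen's inequality and Lemma 1(a) give

$$e^{-T/t}\le\langle e^{nX_T(Y)}\rangle\le\sum_{m\ge4T/\tau}\big(e\,\tau V_\tau\,e^{-nD^*/4}\big)^m .$$

If the base of the power were at most $1/e$, the right side would be at most $2e^{-4T/\tau}$, which is impossible for large $T$. This proves (A.1).

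Let $(s,z)$ attain $D^*$. By symmetry we may assume $z_1=r$. Adding the reflected point $(r,-z_2,\dots,-z_d)$ gives $D_{2s}(2re_1)\le2D^*$, and the same holds in every coordinate direction.

Now let $y$ be as in (a). Each coordinate of $y$ can be produced by at most one such move and at most five single steps. This takes time at most $2d\tau+5d\le t$. By the parity condition the remaining time is even, and we spend it on an increment with displacement $0$. Equation (3.1) and Lemma 1(b) give $D_t(y)\le C\lambda\Delta_t$. ∎

## Appendix B. Proof of Lemma 3

Apply (3.7) with $T=t$ and $R=\lambda^3w_t$. By Markov's inequality, $X^{\rm out}\le-2\lambda^2\Delta_t$ except with probability $e^{-c\lambda^3}$. By Lemmas 1(c) and 2(a), $X_t(y)\ge-\lambda^2\Delta_t$ except with probability $e^{-\lambda^2/2}$. When both bounds hold, the paths leaving the tube have relative weight at most $e^{-\lambda^2}$, so

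$$0\le X_t(y)-\tilde X_t(y)\le2e^{-\lambda^2}.$$

The tube contains at least one path to $y$. Both variables lie between the value of that path and $X_t$, so their $L^8$ norms are at most $CN$. Hölder's inequality on the exceptional event finishes the proof. ∎
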